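\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of the Near-optimal Regret Bound\\
for Adversarial Linear Mixture MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
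He, Zhou and Gu showed that the policy optimization algorithm POWERS has nearly
minimax optimal regret in episodic linear mixture Markov decision processes
(MDPs) with adversarial rewards and full-information feedback. We give a short,
self-contained proof of their regret bound, for the same algorithm with the same
parameters. The main observation is that the clipped optimistic value function
is a bounded supermartingale along the trajectory. Its expected total variance
in an episode of length $H$ is therefore at most $H^2$, however inaccurate it
is. This removes the mutual dependence between total variance and estimation
error that earlier analyses have to resolve. It also reduces the lower-order
term from $d^2H^3+d^{2.5}H^{2.5}$ to $d^{2.5}H^2$, where $d$ is the feature
dimension.
\end{abstract}

\section{INTRODUCTION}

In an adversarial MDP \citep{even2009}, the dynamics stay fixed while an
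opponent changes the rewards, and the learner competes with the best single
policy in hindsight. Suppose that the unknown dynamics are a linear combination
of $d$ known features, and that the learner takes $T$ steps in episodes of
length $H$. \citet{cai2020} obtained regret $\tilde O(dH^{3/2}\sqrt T)$ in this
setting. \citet{he2022} saved a factor $\sqrt H$ with the algorithm POWERS,
which weights each regression sample by an estimate of its inverse variance. For
large $d$ and $T$ their bound is $\tilde O(dH\sqrt T)$, which is optimal up to
logarithms.

The hard part of their proof is to bound the total variance of the optimistic
value functions. The argument, which comes from \citet{zhou2021}, has four parts.
It compares these variances with those of the true value functions. It bounds
the latter by a high-probability law of total variance \citep{jin2018}. It
bounds the cost of the comparison by the estimation errors at all $H$ stages,
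using two Azuma--Hoeffding events. Finally, since those errors depend on the
total variance, it solves an inequality in which the unknown appears on both
sides.

In this paper, we show that all four parts can be dropped. Optimism makes the
estimated value decrease on average along the trajectory, and clipping keeps it
in $[0,H]$. The expected total variance of such a process is at most $H^2$
(Lemma~\ref{lem:variance}). No estimation error enters this bound, so each
episode can be analyzed on its own, in conditional expectation. Summing over
episodes then takes only the elliptical potential bound and one use of Markov's
inequality.

We use no lemma of \citet{he2022}, and we also prove the self-normalized
Bernstein inequality, which they import. Apart from elementary probability and
linear algebra, the only fact used without proof is Hoeffding's lemma.

\medskip\noindent\textbf{Notation.}
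We write $[n]=\{1,\dots,n\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. The point
of $[a,b]$ nearest to $x$ is $[x]_{[a,b]}$. The symbol $\tilde O$ hides
constants and logarithmic factors.

\section{RELATED WORK}

\noindent\textbf{Adversarial linear mixture MDPs.}
The closest work is \citet{he2022}, which combines the policy update of
\citet{cai2020} with the estimator of \citet{zhou2021}. Later papers use
occupancy measures to obtain horizon-free regret \citep{ji2023} and dynamic
regret \citep{li2024}. \citet{yu2026} extend POWERS to constrained MDPs. Our
treatment of the policy update is the standard one: a value difference identity
\citep{cai2020,shani2020}, followed by the textbook bound for exponential
weights \citep{cesa2006}.

\medskip\noindent\textbf{Total variance arguments.}
The law of total variance underlies many minimax bounds in reinforcement
learning \citep{lattimore2012,azar2017}. A known way to avoid the comparison
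with true values is to telescope the squares of the algorithm's own values
\citep{zhang2021,zhougu2022,zhou2026,goo2026}. In those analyses the resulting
bound contains a sum of bonuses or model errors, so a self-bounding step is
still needed. Lemma~\ref{lem:variance} telescopes squares too, and as a
statement of probability it is the classical bound on the quadratic variation of
a bounded supermartingale. Our contribution is to apply it to the optimistic
values one episode at a time, where it leaves no error term. The passage from
realized to conditionally expected sums in Lemma~\ref{lem:width} is also a
standard device \citep[e.g.,][]{dann2017}.

\medskip\noindent\textbf{Self-normalized concentration.}
\citet{zhou2021} proved a Bernstein version of the inequality of
\citet{abbasi2011}. \citet{martinez2025} gave a shorter proof, based on the
hyperbolic cosine method of \citet{pinelis1994}. Our proof of
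Lemma~\ref{lem:bernstein} is a special case of their argument. As in
\citet{zhougu2022}, we validate the confidence sets and the variance estimates
together, by induction on the episode.

\section{PRELIMINARIES}

\noindent\textbf{Episodic adversarial MDPs.}
Let $\cS$ be a countable state space, $\cA$ a finite action set, and
$\PP_1,\dots,\PP_H$ transition kernels. There are $K$ episodes, all starting at
the same state $s_1$, and $T=KH$. Before episode $k$, an adversary who may know
the past chooses rewards $r_h^k:\cS\times\cA\to[0,1]$ for $h\in[H]$. The learner
follows a policy $\pi^k$, so that $a_h^k\sim\pi_h^k(\cdot|s_h^k)$ and
$s_{h+1}^k\sim\PP_h(\cdot|s_h^k,a_h^k)$. It then sees the functions $r_h^k$.

For $V:\cS\to\RR$, let $[\PP_hV](s,a)$ and $[\VV_hV](s,a)$ be the mean and the
variance of $V(s')$ when $s'\sim\PP_h(\cdot|s,a)$. For a policy
$\pi=(\pi_h)_{h\in[H]}$, let $\EE^\pi$ denote the average over a fresh
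trajectory $(s_h,a_h)_h$ of $\pi$ from $s_1$, with all functions in the
integrand held fixed. Put $V_{k,1}^\pi(s_1)=\EE^\pi\sum_hr_h^k(s_h,a_h)$ and
\[
\mathrm{Regret}(K)=\sup_\pi\sum_{k=1}^K
\big(V_{k,1}^\pi(s_1)-V_{k,1}^{\pi^k}(s_1)\big).
\]
Let $\cF_k$ be generated by the first $k-1$ episodes and by the reward functions
of the first $k$ episodes. We write $\EE_k=\EE[\,\cdot\,|\cF_k]$.

\medskip\noindent\textbf{Linear mixture MDPs.}
The dynamics have the following structure.

\begin{definition}[\citealp{ayoub2020,zhou2021}]\label{def:mixture}
The MDP is a \emph{$B$-bounded linear mixture MDP} if
$\PP_h(s'|s,a)=\la\phi(s'|s,a),\theta_h\ra$ for a known map $\phi$ into $\RR^d$
and unknown vectors with $\|\theta_h\|_2\le B$, and if
$\phi_V(s,a)=\sum_{s'}\phi(s'|s,a)V(s')$ satisfies $\|\phi_V(s,a)\|_2\le1$ for
all $(s,a)$ and all $V:\cS\to[0,1]$.
\end{definition}

In particular $[\PP_hV](s,a)=\la\phi_V(s,a),\theta_h\ra$. Taking $V\equiv1$
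shows that $B\ge1$.

\section{THE ALGORITHM}\label{sec:algorithm}

Algorithm~\ref{alg:powers} restates POWERS \citep[Algorithm~1]{he2022} in
compact notation. Given data $(x_i,y_i)_{i\ge1}$, \emph{ridge regression} before
round $k$ returns the matrix and the estimate
\begin{equation}\label{eq:ridge}
\Sigma_k=\lambda I+\sum_{i<k}x_ix_i^\top,\qquad
\mu_k=\Sigma_k^{-1}\sum_{i<k}x_iy_i.
\end{equation}
POWERS runs two such regressions at each stage $h$. The \emph{weighted} one
returns $(\hat\Sigma_{k,h},\hat\theta_{k,h})$, and the \emph{second-moment} one
returns $(\tilde\Sigma_{k,h},\tilde\theta_{k,h})$. Define
\[
\ell_k=\log\frac{4k^2H}{\delta},\quad
\gamma_k(R)=d\log\Big(1+\frac{kR^2}{d\lambda}\Big),\quad
\beta_k(\sigma,R)=8\sigma\sqrt{\gamma_k(R)\ell_k}+4R\ell_k+\sqrt\lambda B.
\]
The three radii of POWERS are $\hat\beta_k=\beta_k(1,\sqrt d)$,
$\bar\beta_k=\beta_k(\sqrt d,\sqrt d)$ and $\tilde\beta_k=\beta_k(H^2,H^2)$.

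\begin{algorithm}[ht]
\caption{POWERS \citep{he2022}}\label{alg:powers}
\begin{algorithmic}[1]
\REQUIRE Regularization $\lambda>0$, learning rate $\alpha>0$, confidence level
$\delta\in(0,1)$.
\STATE Let $\pi_h^1(\cdot|s)$ be uniform on $\cA$ for all $h$ and $s$.
\FOR{$k=1,\dots,K$}
\STATE Play $\pi^k$, observe $r_1^k,\dots,r_H^k$, and put $V_{k,H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE $Q_{k,h}=\big[r_h^k+\la\phi_{V_{k,h+1}},\hat\theta_{k,h}\ra
+\hat\beta_k\|\phi_{V_{k,h+1}}\|_{\hat\Sigma_{k,h}^{-1}}\big]_{[0,H-h+1]}$
\STATE $V_{k,h}(s)=\sum_a\pi_h^k(a|s)Q_{k,h}(s,a)$
\STATE $\pi_h^{k+1}(a|s)\propto\pi_h^k(a|s)\exp(\alpha Q_{k,h}(s,a))$
\STATE $\phi_{k,h}=\phi_{V_{k,h+1}}(s_h^k,a_h^k)$ and
$\psi_{k,h}=\phi_{V_{k,h+1}^2}(s_h^k,a_h^k)$
\STATE $\bar v_{k,h}=[\la\psi_{k,h},\tilde\theta_{k,h}\ra]_{[0,H^2]}
-\big([\la\phi_{k,h},\hat\theta_{k,h}\ra]_{[0,H]}\big)^2$
\STATE $E_{k,h}=
\min\{\tilde\beta_k\|\psi_{k,h}\|_{\tilde\Sigma_{k,h}^{-1}},H^2\}
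+\min\{2H\bar\beta_k\|\phi_{k,h}\|_{\hat\Sigma_{k,h}^{-1}},H^2\}$
\STATE $\bar\sigma_{k,h}=\sqrt{\max\{H^2/d,\ \bar v_{k,h}+E_{k,h}\}}$
\STATE Add $\big(\phi_{k,h}/\bar\sigma_{k,h},\,
V_{k,h+1}(s_{h+1}^k)/\bar\sigma_{k,h}\big)$ to the weighted regression.
\STATE Add $\big(\psi_{k,h},\,V_{k,h+1}^2(s_{h+1}^k)\big)$ to the second-moment
regression.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Although $Q_{k,h}$ and $V_{k,h}$ are computed after episode $k$, they do not
depend on its trajectory and are $\cF_k$-measurable. The same holds for the
event
\[
\cE_k=\Big\{\|\hat\theta_{k,h}-\theta_h\|_{\hat\Sigma_{k,h}}\le\hat\beta_k
\text{ and }
\|\tilde\theta_{k,h}-\theta_h\|_{\tilde\Sigma_{k,h}}\le\tilde\beta_k
\text{ for all }h\in[H]\Big\}.
\]
Let $\cE=\bigcap_{k\le K}\cE_k$. The analysis tracks the variance that
$\bar v_{k,h}$ estimates, and the \emph{surplus} \citep{simchowitz2019} of
$Q_{k,h}$ over its Bellman backup:
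\[
v_{k,h}=[\VV_hV_{k,h+1}](s_h^k,a_h^k),\qquad
b_{k,h}=Q_{k,h}-r_h^k-\PP_hV_{k,h+1}.
\]

\begin{lemma}\label{lem:confidence}
We have $\Pr(\cE)\ge1-2\delta$. On $\cE_k$, for all $h$, $s$ and $a$,
\begin{gather}
0\le b_{k,h}(s,a)\le\min\big\{H,\
2\hat\beta_k\|\phi_{V_{k,h+1}}(s,a)\|_{\hat\Sigma_{k,h}^{-1}}\big\},
\label{eq:optimism}\\
|\bar v_{k,h}-v_{k,h}|\le E_{k,h},\quad\text{and hence}\quad
v_{k,h}\le\bar\sigma_{k,h}^2\le H^2/d+v_{k,h}+2E_{k,h}.\label{eq:sandwich}
\end{gather}
\end{lemma}

\section{MAIN RESULTS}

From now on $\lambda=1/B^2$, $L=\log(4K^2H^4B^2/\delta)$ and $c=13L$.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $\delta\in(0,1)$. In every $B$-bounded linear mixture MDP
with adversarial rewards, POWERS with $\lambda=1/B^2$ satisfies, with
probability at least $1-3\delta$,
\[
\mathrm{Regret}(K)\le\frac{\alpha TH^2}{8}+\frac{H\log|\cA|}{\alpha}
+2c\sqrt{10L}\,\big(dH\sqrt T+\sqrt{dH^3T}\big)+120c^2L\,d^{2.5}H^2.
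\]
\end{theorem}

\begin{remark}
Theorem~5.1 of \citet{he2022} states that, with probability at least
$1-6\delta$, the regret is
\[
\tilde O\big(\alpha TH^2+\alpha^{-1}H\log|\cA|+dH\sqrt T+\sqrt{dH^3T}
+d^2H^3+d^{2.5}H^{2.5}\big).
\]
Theorem~\ref{thm:main} implies this for all values of the parameters. The term
$d^2H^3$ is the cost of their variance comparison, and it has no counterpart
here.
\end{remark}

\begin{remark}
Take $|\cA|\ge2$ and $\alpha=\sqrt{8\log|\cA|/(HT)}$, and suppose that
$d\ge\max\{H,\log|\cA|\}$. The regret is then $\tilde O(dH\sqrt T)$ once
$T\ge d^3H^2$, where \citet{he2022} require $T\ge d^3H^3$. The matching lower
bound is a separate result. It already holds for fixed rewards
\citep{zhou2021}, and we do not reprove it.
\end{remark}

\section{PROOF OVERVIEW}\label{sec:overview}

This section states the four remaining lemmas. Appendix~\ref{app:main} combines
them, and Appendix~\ref{app:lemmas} proves every lemma. As in \citet{he2022},
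we write $\mathrm{Regret}(K)=I_1+I_2$ with
\[
I_1=\sup_\pi\sum_{k=1}^K\big(V_{k,1}^\pi(s_1)-V_{k,1}(s_1)\big),\qquad
I_2=\sum_{k=1}^K\big(V_{k,1}(s_1)-V_{k,1}^{\pi^k}(s_1)\big).
\]
One identity serves both terms. Since
$Q_{k,h}-b_{k,h}=r_h^k+\PP_hV_{k,h+1}$, telescoping gives, for every policy
$\pi$,
\begin{equation}\label{eq:identity}
V_{k,1}^\pi(s_1)-V_{k,1}(s_1)=\EE^\pi\sum_{h=1}^H
\big(Q_{k,h}(s_h,a_h)-V_{k,h}(s_h)-b_{k,h}(s_h,a_h)\big).
\end{equation}

\noindent\textbf{Step 1: The optimization error $I_1$.}
On $\cE$ the surplus is nonnegative and can be dropped from
\eqref{eq:identity}. What remains is the regret of exponential weights at each
state.

\begin{lemma}\label{lem:hedge}
On $\cE$, we have $I_1\le\alpha TH^2/8+\alpha^{-1}H\log|\cA|$.
\end{lemma}

\noindent\textbf{Step 2: The evaluation error $I_2$.}
For $\pi=\pi^k$, the term $Q_{k,h}-V_{k,h}$ in \eqref{eq:identity} has mean
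zero. Given $\cF_k$, episode $k$ is a trajectory of $\pi^k$. Therefore
\begin{equation}\label{eq:gap}
V_{k,1}(s_1)-V_{k,1}^{\pi^k}(s_1)=\EE_k\sum_{h=1}^Hb_{k,h}(s_h^k,a_h^k).
\end{equation}
We bound each surplus by the variance $v_{k,h}$ and a \emph{width} that covers
both regressions,
\[
w_{k,h}=\min\Big\{1,\ \max\big\{
\|\phi_{k,h}/\bar\sigma_{k,h}\|_{\hat\Sigma_{k,h}^{-1}},\
\|\psi_{k,h}\|_{\tilde\Sigma_{k,h}^{-1}}\big\}\Big\}.
\]

\begin{lemma}\label{lem:surplus}
On $\cE_k$, for all $h\in[H]$,
\[
b_{k,h}(s_h^k,a_h^k)\le2c\big(H+\sqrt{d\,v_{k,h}}\big)w_{k,h}
+12c^2d^{1.5}H\,w_{k,h}^2.
\]
\end{lemma}

The variances and the widths can now be bounded independently of each other. The
next lemma replaces the four-part argument described in the introduction. It
uses only that $\PP_hV_{k,h+1}\le Q_{k,h}\le H$.

\begin{lemma}\label{lem:variance}
On $\cE_k$, we have $\EE_k\sum_{h=1}^Hv_{k,h}\le H^2$.
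\end{lemma}

\begin{lemma}\label{lem:width}
Let $G_k=\EE_k\sum_{h=1}^Hw_{k,h}^2$. With probability at least $1-\delta$, we
have $\sum_{k=1}^KG_k\le10dHL$.
\end{lemma}

The bound on $I_2$ follows from these three lemmas by the Cauchy--Schwarz
inequality.

\section{CONCLUSION AND FUTURE WORK}

The regret bound of POWERS can be proved without relating the variance of the
optimistic values to their accuracy. Optimism and clipping already bound that
variance in every episode. Our remaining lower-order term $d^{2.5}H^2$ comes
from the correction $E_{k,h}$, and the term $\sqrt{dH^3T}$ comes from the floor
$H^2/d$ on $\bar\sigma_{k,h}^2$. A natural next question is whether the same
argument also shortens the analysis of horizon-free algorithms, whose weights
are more elaborate.

\appendix

\section{PROOF OF THE MAIN RESULT}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\cE_k\in\cF_k$, on this event we may insert Lemma~\ref{lem:surplus} under
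the conditional expectation in \eqref{eq:gap}. The Cauchy--Schwarz inequality
and Lemma~\ref{lem:variance} give $\EE_k\sum_hw_{k,h}\le\sqrt{HG_k}$ and
$\EE_k\sum_h\sqrt{v_{k,h}}\,w_{k,h}\le H\sqrt{G_k}$. Hence, on $\cE_k$,
\[
V_{k,1}(s_1)-V_{k,1}^{\pi^k}(s_1)\le
2c\big(H^{1.5}+\sqrt dH\big)\sqrt{G_k}+12c^2d^{1.5}H\,G_k.
\]
By Lemmas~\ref{lem:confidence} and~\ref{lem:width}, with probability at least
$1-3\delta$ the event $\cE$ holds and $\sum_kG_k\le10dHL$. In that case
$\sum_k\sqrt{G_k}\le\sqrt{K\sum_kG_k}\le\sqrt{10dTL}$, so
\[
I_2\le2c\sqrt{10L}\,\big(\sqrt{dH^3T}+dH\sqrt T\big)+120c^2L\,d^{2.5}H^2.
\]
Adding the bound on $I_1$ from Lemma~\ref{lem:hedge} proves the theorem.
\end{proof}

\section{PROOF OF LEMMAS IN SECTIONS \ref{sec:algorithm} AND
\ref{sec:overview}}\label{app:lemmas}

We first record two elementary bounds. In the regression \eqref{eq:ridge},
suppose that $\|x_i\|_2\le R$ and put $u_i=\min\{1,\|x_i\|_{\Sigma_i^{-1}}\}$.
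The elliptical potential bound \citep{abbasi2011} is
\begin{equation}\label{eq:potential}
\sum_{i\le k}u_i^2\le2\sum_{i\le k}\log\big(1+\|x_i\|_{\Sigma_i^{-1}}^2\big)
=2\log\frac{\det\Sigma_{k+1}}{\lambda^d}\le2\gamma_k(R).
\end{equation}
The three steps use $\min\{1,z\}\le2\log(1+z)$ for $z\ge0$, the rank-one
determinant formula, and the AM--GM inequality for the eigenvalues of
$\Sigma_{k+1}$.

Next, for $k\le K$ we have $1\le\ell_k\le L$ and $\sqrt\lambda B=1$, so the
definitions give
\begin{equation}\label{eq:sizes}
\gamma_k(\sqrt d),\ \gamma_k(H^2)\le dL,\qquad
\hat\beta_k\le c\sqrt d,\qquad
\bar\beta_k\le cd,\qquad
\tilde\beta_k\le c\sqrt dH^2.
\end{equation}

\subsection{Proof of Lemma \ref{lem:confidence}}

\begin{lemma}[Self-normalized Bernstein inequality]\label{lem:bernstein}
Let $(\cG_i)$ be a filtration and $\|\theta\|_2\le B$. In \eqref{eq:ridge}, let
$y_i=\la x_i,\theta\ra+\eta_i$, where $x_i$ is $\cG_i$-measurable, $\eta_i$ is
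$\cG_{i+1}$-measurable, $\|x_i\|_2\le R$, $|\eta_i|\le R$ and
$\EE[\eta_i|\cG_i]=0$. Put $\nu_i=\EE[\eta_i^2|\cG_i]$. For each fixed $k$ and
$\sigma>0$,
\[
\Pr\Big(\nu_i\le\sigma^2\text{ for all }i<k,\text{ and }
\|\mu_k-\theta\|_{\Sigma_k}>\beta_k(\sigma,R)\Big)
\le2e^{-\ell_k}=\frac{\delta}{2k^2H}.
\]
\end{lemma}

\begin{proof}
The function $F(z)=\cosh\|z\|_2$ is smooth on $\RR^d$. Each eigenvalue of its
Hessian is $\cosh\|z\|_2$ or $\sinh(\|z\|_2)/\|z\|_2$, and so is at most $F(z)$.
Within distance $1/2$ of $z$ we have $F\le e^{1/2}F(z)\le2F(z)$. Taylor's
theorem therefore gives
\[
F(z+\xi)\le(1+\|\xi\|_2^2)F(z)+\la\nabla F(z),\xi\ra
\qquad\text{whenever }\|\xi\|_2\le1/2.
\]
Let $S_i=\sum_{j<i}x_j\eta_j$, $Z_i=\|S_i\|_{\Sigma_i^{-1}}$ and
$\tau=2R+\sigma\sqrt{\gamma_k(R)/\ell_k}$. Take
$z=\Sigma_{i+1}^{-1/2}S_i/\tau$ and $\xi=\Sigma_{i+1}^{-1/2}x_i\eta_i/\tau$.
Then $z$ is $\cG_i$-measurable and $\EE[\xi|\cG_i]=0$. Because $\Sigma_{i+1}$
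dominates both $\Sigma_i$ and $x_ix_i^\top$, we have $\|z\|_2\le Z_i/\tau$ and
$\|\xi\|_2\le u_i|\eta_i|/\tau\le1/2$. Thus
\[
\EE\big[\cosh(Z_{i+1}/\tau)\,\big|\,\cG_i\big]
\le\exp(\nu_iu_i^2/\tau^2)\cosh(Z_i/\tau).
\]
Since $Z_1=0$, it follows that
$\cosh(Z_k/\tau)\exp(-\sum_{i<k}\nu_iu_i^2/\tau^2)$ has mean at most $1$. By
Markov's inequality it is at most $e^{\ell_k}/2$, except with probability
$2e^{-\ell_k}$. If this holds and $\nu_i\le\sigma^2$ for all $i<k$, then
$e^t\le2\cosh t$ and \eqref{eq:potential} give
\[
Z_k\le\tau\ell_k+2\sigma^2\gamma_k(R)/\tau
\le3\sigma\sqrt{\gamma_k(R)\ell_k}+2R\ell_k.
\]
Finally, $\mu_k-\theta=\Sigma_k^{-1}(S_k-\lambda\theta)$, so
$\|\mu_k-\theta\|_{\Sigma_k}\le Z_k+\sqrt\lambda B\le\beta_k(\sigma,R)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
Suppose that $\cE_k$ holds. By Cauchy--Schwarz, the unclipped value of $Q_{k,h}$
exceeds $r_h^k+\PP_hV_{k,h+1}$ by an amount between $0$ and
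$2\hat\beta_k\|\phi_{V_{k,h+1}}\|_{\hat\Sigma_{k,h}^{-1}}$. Clipping preserves
this, because $r_h^k+\PP_hV_{k,h+1}$ lies in $[0,H-h+1]$. Together with
$b_{k,h}\le Q_{k,h}\le H$, this gives \eqref{eq:optimism}.

For \eqref{eq:sandwich}, compare $\bar v_{k,h}$ term by term with
$v_{k,h}=\la\psi_{k,h},\theta_h\ra-\la\phi_{k,h},\theta_h\ra^2$. These two inner
products lie in $[0,H^2]$ and $[0,H]$, so clipping does not increase the errors
of their estimates. By Cauchy--Schwarz, the first terms differ by at most
$\tilde\beta_k\|\psi_{k,h}\|_{\tilde\Sigma_{k,h}^{-1}}$, and the squared terms
by at most $2H\hat\beta_k\|\phi_{k,h}\|_{\hat\Sigma_{k,h}^{-1}}$. Each
difference is also at most $H^2$. Since $\hat\beta_k\le\bar\beta_k$, we obtain
\eqref{eq:sandwich}.

It remains to bound $\Pr(\cE)$. For fixed $h$, let $\cG_i$ be generated by
$\cF_i$ and episode $i$ up to $(s_h^i,a_h^i)$. In both regressions
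$x_i=\phi_f(s_h^i,a_h^i)$ and $y_i=f(s_{h+1}^i)$ for a $\cG_i$-measurable
function $f:\cS\to[0,R]$. So Lemma~\ref{lem:bernstein} applies with
$\theta=\theta_h$ and the following parameters.
\begin{itemize}
\item In the weighted regression, $f=V_{i,h+1}/\bar\sigma_{i,h}$, $R=\sqrt d$
and $\sigma=1$. Here $\nu_i=v_{i,h}/\bar\sigma_{i,h}^2$.
\item In the second-moment regression, $f=V_{i,h+1}^2$ and $R=\sigma=H^2$. Here
$\nu_i\le\sigma^2$ always.
\end{itemize}
Over all $k$, all $h$ and both regressions, the events in
Lemma~\ref{lem:bernstein} have total probability at most
$\sum_k\delta/k^2\le2\delta$. Suppose that none of them occurs. If $\cE_i$ holds
for all $i<k$, then \eqref{eq:sandwich} gives $\nu_i\le1$ for all $i<k$ in every
weighted regression, and so $\cE_k$ holds. By induction, $\cE$ holds.
\end{proof}

\subsection{Proof of Lemma \ref{lem:hedge}}

\begin{proof}
Hoeffding's lemma states that
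$\log\EE e^{\alpha X}\le\alpha\EE X+\alpha^2H^2/8$ for a random variable
$X\in[0,H]$ \citep[Lemma~A.1]{cesa2006}. Applied to the normalizing constant of
the policy update, it gives
\[
\log\frac{\pi_h^{k+1}(a|s)}{\pi_h^k(a|s)}
\ge\alpha\big(Q_{k,h}(s,a)-V_{k,h}(s)\big)-\frac{\alpha^2H^2}{8}.
\]
The left side sums over $k$ to at most $\log|\cA|$, because $\pi^1$ is uniform.
Thus, for all $h$, $s$ and $a$,
\[
\sum_{k=1}^K\big(Q_{k,h}(s,a)-V_{k,h}(s)\big)
\le\frac{\alpha KH^2}{8}+\frac{\log|\cA|}{\alpha}.
\]
Now sum \eqref{eq:identity} over $k$, and use this bound and $b_{k,h}\ge0$. On
$\cE$ the result holds for all $\pi$ simultaneously, so it bounds the supremum
$I_1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:surplus}}

\begin{proof}
We drop the indices $k,h$ and write $b=b_{k,h}(s_h^k,a_h^k)$. Since
$H\le\sqrt d\,\bar\sigma$, the bounds \eqref{eq:optimism} and \eqref{eq:sizes}
and the definition of $E$ give
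\[
b\le2c\sqrt d\,\bar\sigma w,\qquad
E\le c\sqrt dH^2w+2cdH\bar\sigma w\le3cdH\bar\sigma w.
\]
By \eqref{eq:sandwich}, $\bar\sigma^2\le H^2/d+v+2E$. Dividing by
$\bar\sigma\ge\max\{H/\sqrt d,\sqrt v\}$ yields
\[
\bar\sigma\le H/\sqrt d+\sqrt v+6cdHw.
\]
Substituting this into the bound on $b$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:variance}}

\begin{proof}
Let $U_h=(H-V_{k,h})^2$. On $\cE_k$ we have $\PP_hV_{k,h+1}\le Q_{k,h}\le H$,
by \eqref{eq:optimism} and $r_h^k\ge0$. Therefore
\[
\VV_hV_{k,h+1}=\PP_hU_{h+1}-(H-\PP_hV_{k,h+1})^2
\le\PP_hU_{h+1}-(H-Q_{k,h})^2.
\]
By Jensen's inequality, $\sum_a\pi_h^k(a|s)(H-Q_{k,h}(s,a))^2\ge U_h(s)$. The
event $\cE_k$ and all these functions are $\cF_k$-measurable, so on $\cE_k$,
\[
\EE_k\sum_{h=1}^Hv_{k,h}
\le\EE_k\sum_{h=1}^H\big(U_{h+1}(s_{h+1}^k)-U_h(s_h^k)\big)
=H^2-U_1(s_1)\le H^2.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:width}}

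\begin{proof}
Let $W_k=\sum_hw_{k,h}^2$, which is $\cF_{k+1}$-measurable and lies in $[0,H]$.
Applying \eqref{eq:potential} and \eqref{eq:sizes} to the $2H$ regressions shows
that $\sum_kW_k\le4dHL$ always. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have
$\EE_ke^{-W_k/H}\le e^{-G_k/(2H)}$. Hence $\exp\big(\sum_k(G_k/2-W_k)/H\big)$
has mean at most $1$. By Markov's inequality, with probability at least
$1-\delta$,
\[
\sum_{k=1}^KG_k\le2\sum_{k=1}^KW_k+2H\log(1/\delta)\le10dHL.\qedhere
\]
\end{proof}

\end{document}
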